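# A Common Exponential Lower Bound for Dantzig and Linear-Depth Lookahead in Deterministic Discounted Games

Claude

*Autonomous unpublished manuscript*

## Abstract

There are $N$-state deterministic two-player discounted games on which strategy iteration needs $2^{\Omega(N)}$ steps even when every step may choose among Dantzig's rule, modified simplex, and an exhaustive search over improving paths of any depth up to $\varepsilon N$. Ties may be broken arbitrarily, and any prefix of the best path may be executed. Both the depth and the exponent are optimal up to constant factors. The previous bound for depth $d$, due to Qiao and Yao, has exponent $\Theta(N/d)$ and relies on a particular tie-breaking rule when $d\ge2$; arbitrary tie breaking was open already at depth two. The construction keeps a counter in two registers protected by an erasure code.

## 1 Introduction

Strategy iteration improves the strategy of the maximizing player (Max) against exact best responses of the minimizing player (Min). Dantzig's rule makes the switch of largest current advantage, and modified simplex [6] makes the switch of largest total value gain. Dantzig's rule is strongly polynomial on deterministic Markov decision processes (MDPs) [10], but Qiao and Yao [11] show that in deterministic games every adaptive combination of the two rules can need $2^{\Omega(N)}$ switches. Does it help to search several switches ahead?

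The answer in [11] is partial. With $d+1$ replicas of each state of a binary counter, depth-$d$ lookahead makes $(d+1)(2^{k+1}-k-2)$ switches on $(d+1)(6k+6)$ states. For $d\ge2$ the proof needs a tie-breaking rule that remembers the last switch. The bound is also superpolynomial only for $d=o(N/\log N)$.

The second limitation comes from replication, which protects each bit separately and so leaves room for only $N/d$ bits. A good code protects $\Omega(N)$ bits against $\Omega(N)$ changes at once. This paper builds a game in which Min's best response performs the decoding, and Max's most profitable switches perform the incrementing and encoding.

### 1.1 Main contributions

**A common lower bound up to linear depth.** Theorem 3.1 gives one game on which every adaptive combination of Dantzig's rule and lookahead of depths $1,\dots,\lfloor\varepsilon N\rfloor$ takes $2^{\Omega(N)}$ steps. Depth one is modified simplex, so this extends the common exponential bound of [11, Theorem 3.2]. It also answers the first open question of that paper. The bound permits executing the whole lookahead path as one step, and choosing switches whose gain is only within an exponential factor of the best.

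**Easily solvable instances at fixed depth.** The games of Theorem 3.1 lie outside the class $\mathcal C_1$ for which [11] gives a strongly polynomial solver, and the constant $\varepsilon$ is very small. Theorem 3.2 gives an explicit family inside $\mathcal C_1$ that forces $2^{\Omega(N/d)}$ steps for the same rules up to depth $d$.

**Optimality gap and discount horizon.** Throughout the steps counted in Theorem 3.1, the total optimality gap shrinks by only an $O(1/N)$ fraction. Halving it takes $h^{\Omega(1)}$ steps at horizon $h=(1-\gamma)^{-1}$ (Corollary 3.3). The replicated family of [11] gives $\exp(\Theta(\log h/\log\log h))$ switches at fixed depth.

**A limit on the depth.** If Max has $n$ binary decisions, executing whole lookahead paths of depth $\lfloor n/2\rfloor$ solves every game in $2n+1$ steps (Proposition 3.4).

### 1.2 Related work

Disser and Mosis [3] prove a common exponential bound for the Dantzig, Bland, and Largest Increase rules in stochastic MDPs, and Disser, Loho, Maat, and Mosis [2] treat classes of ranking-based rules. Friedmann [5] gives exponential bounds for locally and globally optimizing strategy improvement. Mei [8] and Qiao and Yao [11] independently show that Dantzig's rule is exponential in deterministic games. The counter in Section 4 is Mei's, with different rewards and with the cyclic replicas of [11]. Return gates come from these two papers. The identification of lookahead with optimization over a Hamming ball is [11, Lemma C.1].

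Zhong and Ye [13] use two cycles whose payoffs encode a counter in their lower bound for Howard's rule on deterministic MDPs. Two circuits that alternately compute each other's input appear in Krentel's work on local search [7] and in Fearnley and Savani's work on strategy improvement [4]. The code below follows Spielman's recursion [12] and is analyzed through stopping sets [1]. Proposition 3.4 is an application of Plotkin's bound [9].

## 2 Game model and strategy iteration

### 2.1 Games and values

A game has $N$ states, each owned by Max or Min, and a rational discount $\gamma=1-1/h$. An action $a$ has a rational reward $c(a)$ and a successor $f(a)$. A *strategy* $\sigma$ selects one action at each Max state.

The value vector $W^\sigma$ is the fixed point of the monotone $\gamma$-contraction $\mathcal T_\sigma$. Applied to a vector $V$, this operator evaluates $c(a)+\gamma V(f(a))$ at the selected action of each Max state and minimizes it at each Min state. Min attains $W^\sigma$ with a stationary response.

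For a Max action $a$ at $u$, let $\sigma^a$ be $\sigma$ switched to $a$. The advantage, the local gain, and the total value are
$$G_\sigma(a)=c(a)+\gamma W^\sigma(f(a))-W^\sigma(u),\qquad \Delta_\sigma(a)=W^{\sigma^a}(u)-W^\sigma(u),\qquad F(\sigma)=\sum_xW^\sigma(x).$$
A switch is *improving* if its advantage is positive. A strategy with no improving switch is optimal, and its value $W^*$ dominates every $W^\sigma$. The *distance* between two strategies is the number of states at which they differ.

A game is in $\mathcal C_1$ if, in every strongly connected component containing states of both players, each Min state has at most one action that stays in the component.

### 2.2 Improvement rules

A *Dantzig step* makes a switch of largest positive advantage.

A *lookahead step of depth $\ell$* considers all sequences of at most $\ell$ improving switches, picks any one whose endpoint maximizes $F$, and executes any nonempty prefix of it. The lookahead rule of [11] always executes the first switch, and depth one is modified simplex.

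The proofs apply to a larger class of steps. Fix integers $d,\kappa\ge1$.

**Definition 2.1.** An action $a$ is *$\kappa$-greedy at $\tau$* if $F(\tau^a)-F(\tau)$ is positive and at least $\kappa^{-1}\max_{a'}\bigl(F(\tau^{a'})-F(\tau)\bigr)$.

A *witness for $a$ at $\sigma$* is a strategy $\theta=\tau^a$ such that $a$ is $\kappa$-greedy at $\tau$, $W^\theta\ge W^\sigma$, and $\theta$ is within distance $d$ of $\sigma$.

A *$(d,\kappa)$-step* moves from $\sigma$ to a strategy $\sigma'$ within distance $d$ such that $W^{\sigma'}\ge W^\sigma$ and every newly selected action has a witness at $\sigma$.

A *$(d,\kappa)$-run* is any sequence of Dantzig steps, lookahead steps of depth at most $d$, and $(d,\kappa)$-steps.

The choices in a run are otherwise unrestricted. They may be random or depend on the history, and they may even use knowledge of an optimal strategy.

### 2.3 Local gains, exchanges, and discounting

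**Lemma 2.2 (Local and total gains).** The local gain $\Delta_\tau(a)$ has the sign of $G_\tau(a)$. If $G_\tau(a)>0$, then $W^{\tau^a}\ge W^\tau$ and $\Delta_\tau(a)\ge G_\tau(a)$. If $a$ is $\kappa$-greedy at $\tau$, then
$$\Delta_\tau(a)>0\quad\text{and}\quad\Delta_\tau(a')\le\kappa N\Delta_\tau(a)\ \text{ for every Max action }a'.\tag{1}$$

*Proof.* The vector $\mathcal T_{\tau^a}W^\tau-W^\tau$ equals $G_\tau(a)$ at the switched state $u$ and vanishes elsewhere. Iterating $\mathcal T_{\tau^a}$ therefore moves all values in the direction of $G_\tau(a)$, which proves the first two claims.

After an improving switch, the increase at any $x\ne u$ is at most $\gamma$ times the largest increase, since the two operators agree at $x$. The largest increase thus occurs at $u$. Hence $\Delta_\tau(a)\le F(\tau^a)-F(\tau)\le N\Delta_\tau(a)$, and (1) follows. ∎

The next lemma removes tie breaking from the analysis: any switch on a best path would be a best single switch if it were made last.

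**Lemma 2.3 (Exchange).** If no optimal strategy is within distance $d$ of $\sigma$, then every lookahead step of depth $\ell\le d$ from $\sigma$ is a $(d,1)$-step.

*Proof.* Let $\theta$ be the chosen endpoint. First, $\theta$ maximizes $F$ on the ball of radius $\ell$ about $\sigma$. Indeed, given $\theta'$ in the ball, start at $\sigma$ and switch to improving actions of $\theta'$ while one exists. After at most $\ell$ switches the value vector $W$ satisfies $\mathcal T_{\theta'}W\le W$, so $W\ge W^{\theta'}$.

Since $\theta$ is not optimal, it has an improving switch, which must leave the ball. So $\theta$ has distance exactly $\ell$ from $\sigma$, and the chosen path switches $\ell$ distinct states. Every executed action $a$ is therefore selected by $\theta$.

Obtain $\tau$ from $\theta$ by restoring the action of $\sigma$ at the state of $a$. Then $\tau$ is not optimal, and all strategies $\tau^{a'}$ lie in the ball. Hence $a$ is $1$-greedy at $\tau$, and $\theta=\tau^a$ is a witness. ∎

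Rewards below have the form $w+b/h$, where $w$ is called the *weight* and $b$ the *bonus*. Both are summed along paths. Appendix A proves the following estimate.

**Lemma 2.4 (Discount approximation).** Let $Z\ge\max\{100,N\}$ and $h=Z^7$, and suppose every edge has $|w|\le Z$ and $0\le b\le Z$. Consider a play that follows a path $P$ of at most $N$ edges and then repeats a simple cycle $C$. Its payoff is:

- at least $Z^3$ if $w(C)\ge1/Z$;
- at most $-Z^3$ if $w(C)\le-1/Z$;
- within $Z^{-3}$ of $w(P)+b(C)/|C|$ if every edge of $C$ has weight zero.

## 3 Exponential lower bounds for Dantzig and lookahead

**Theorem 3.1 (A common lower bound up to linear depth).** There is an absolute constant $\varepsilon>0$ with the following property. For every sufficiently large $N$ and every integer $\kappa\ge1$, there are an $N$-state game and an initial strategy from which every $(\lfloor\varepsilon N\rfloor,\kappa)$-run needs at least $2^{\varepsilon N}$ steps to reach an optimal strategy. Each state has at most two actions, rewards lie in $[0,1]$, and each reward and the discount have $O(N+\log\kappa)$ bits.

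In particular, $\kappa=2^N$ still gives an $O(N^2)$-bit game. Since there are at most $2^N$ strategies, the exponent has the largest possible order.

**Theorem 3.2 (A common lower bound in $\mathcal C_1$).** For all integers $d,k,\kappa\ge1$, there is a game in $\mathcal C_1$ with $(12d+4)k+3$ states and at most two actions per state on which every $(d,\kappa)$-run from a specified strategy needs at least $2^k-1$ steps to reach an optimal strategy.

**Corollary 3.3 (Gap reduction).** After fewer than $2^{\varepsilon N}$ steps of any run in Theorem 3.1, the total gap $\sum_x(W^*(x)-W^\sigma(x))$ is at least $1-O(1/N)$ times its initial value. For $\kappa=1$, halving the gap takes $h^{\Omega(1)}$ steps.

Section 4 proves Theorem 3.2. Section 5 proves Theorem 3.1 and its corollary. The next observation shows that the depth in Theorem 3.1 can be raised by at most a constant factor.

**Proposition 3.4 (Depth $n/2$ suffices).** Suppose Max has $n\ge2$ states with two actions and no other choices. Lookahead of depth $d\ge\lfloor n/2\rfloor$ that always executes its whole path reaches an optimal strategy within $2n+1$ steps.

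*Proof.* Let $\sigma_0,\dots,\sigma_T$ be the iterates. As in Lemma 2.3, $\sigma_{t+1}$ maximizes $F$ within distance $d$ of $\sigma_t$. For $s\ge t+2$, the inequality $F(\sigma_s)>F(\sigma_{t+1})$ therefore puts $\sigma_s$ at distance greater than $n/2$ from $\sigma_t$.

Viewed in $\{\pm1\}^n$, the even-indexed iterates have pairwise negative inner products. At most $n+1$ vectors in $\mathbb R^n$ have this property, so $\lfloor T/2\rfloor\le n$. ∎

## 4 A replicated counter under arbitrary tie breaking

The replicas of a state need not switch consecutively in a general run. The argument therefore follows their majority choice.

### 4.1 The counter and its position

Fix $k\ge1$, an odd integer $q$, and a rational $0<\eta\le1/(2q)$. The counter has a sink with a zero-reward loop. States $v_{k+1}$ and $y_{k+1}$ move to the sink with rewards $2^{k+1}$ and $0$.

Level $i\in\{1,\dots,k\}$ has the two *destinations* $v_{i+1}$ and $y_{i+1}$. It contains a Min state $y_i$, which moves to either destination with reward $2^i$. It also contains Max *replicas* $v_i^l$ for $l\in\mathbb Z_q$, with $v_i=v_i^0$. For each destination, $v_i^l$ has a zero-reward action into a private Min gate. The gate moves either to that destination with reward $0$ or to $v_i^{l+1}$ with reward $\eta^i$.

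There are $N=(3q+1)k+3$ states. The only components with more than one state consist of the replicas and gates of one level, so the game is in $\mathcal C_1$. Take $h=Z^7$ for any integer $Z\ge\max\{100,N,2^{k+3},\eta^{-k}\}$.

Given a strategy, let $V(x)$ be the least undiscounted reward of a path from $x$ to the sink. A level is *correct* if all its replicas choose the destination of larger $V$. The lowest incorrect level is *active*.

**Lemma 4.1 (Switches in the counter).**

(a) The better destination of level $k$ is $v_{k+1}$. For $2\le i\le k$, that of level $i-1$ is $v_i$ if level $i$ is correct, and $y_i$ otherwise.

(b) If some level is incorrect, Dantzig's rule switches at the active level, with advantage at least $\frac34\eta^k$.

(c) Suppose $\eta\le1/(2q\kappa N)$. If a switch at level $i$ is $\kappa$-greedy at $\tau$ and leaves that level incorrect, then level $i$ is active under $\tau$.

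*Proof.* Let $m<M$ be the destination values of level $i$, and assume inductively that $2^{i+1}-1\le M-m\le2^{i+1}$. This holds for $i=k$. The Min state has $V(y_i)=m+2^i$.

If the level is correct, all replicas have value $M$. Otherwise Min can follow the edges between replicas to one that chooses the worse destination. All replicas then have values in $[m,m+(q-1)\eta^i]$, and those choosing the worse destination have value $m$. Thus $|V(v_i)-V(y_i)|\in[2^i-1,2^i]$, with the sign asserted in (a).

The undiscounted advantage of an action at $v_i^l$ with destination $x$ is
$$\min\{V(x),\ \eta^i+V(v_i^{l+1})\}-V(v_i^l)\le q\eta^i.$$
At a correct level it is at most $-3$ for every unselected action. At an incorrect level it is at least $\eta^i$ for some action.

Every simple cycle other than the sink loop has reward at least $1/Z$, and $0\le V\le2^{k+2}$. Lemma 2.4 gives $|W-V|\le Z^{-3}$, so discounting changes each advantage by less than $\eta^k/4$. An active level $j$ thus offers an advantage greater than $\frac34\eta^j$, whereas every level $i>j$ offers less than $q\eta^i+\eta^k/4\le\frac34\eta^j$. This proves (b).

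In (c) the switch is improving, so level $i$ is incorrect both before and after it. Its local gain is at most $(q-1)\eta^i+2Z^{-3}\le q\eta^i$. By (1), no local gain at $\tau$ exceeds $\eta^{i-1}/2$. Hence no lower level is incorrect. ∎

Set $\beta_{k+1}=1$. Put $\beta_i=\beta_{i+1}$ if most replicas at level $i$ choose $v_{i+1}$, and $\beta_i=1-\beta_{i+1}$ otherwise. The *position* of the strategy is $\sum_{i=1}^k2^{i-1}\beta_i$.

The initial strategy chooses $y_{k+1}$ throughout level $k$ and $v_{i+1}$ throughout every level $i<k$. It has position $0$. If all levels are correct, all replicas choose their $v$-destination and the position is $2^k-1$.

If level $i$ is active, Lemma 4.1(a) shows that level $i-1$ unanimously chooses $y_i$ and all lower levels unanimously choose their $v$-destination. Any strategy with these majorities below level $i$ has $\beta_j\ne\beta_i$ for all $j<i$. Reversing its majority at level $i$ complements $\beta_1,\dots,\beta_i$, and so changes the position by exactly one. In particular, a Dantzig step changes the position by at most one.

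### 4.2 Proof of Theorem 3.2

Take $q=4d+1$ and $\eta=1/(2q\kappa N)$. Let $\sigma$ have position below $2^k-1$. No optimal strategy is within distance $d$, because $\sigma$ would then share its majorities. By Lemma 2.3, it remains to show that a $(d,\kappa)$-step $\sigma\to\sigma'$ changes the position by at most one.

Suppose some majority changes, and let $i$ be the highest such level. Under $\sigma$, each destination of level $i$ is chosen by at least $d+1$ replicas. Let $\theta=\tau^a$ be a witness for a newly selected action at this level. Both destinations are still chosen under $\theta$, so level $i$ is active under $\tau$ by Lemma 4.1(c).

Below level $i$, the strategy $\theta$ therefore has the unanimous choices described above. Both $\sigma$ and $\sigma'$ are within distance $2d$ of $\theta$, so both have these choices as majorities. Only the majority at level $i$ changes, and the position changes by one. ∎

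## 5 Two encoded registers

The game for Theorem 3.1 has two registers, which hold consecutive integers. Each register contains a cycle whose payoff is proportional to its integer, and Min steers play to the smaller one. To make substantial progress, Max must erase the register with the smaller integer $\nu$. A code makes each of the first $\Omega(N)$ erasures nearly worthless. Until the other register holds the encoding of $\nu+1$, some other switch is worth much more. A greedy algorithm is thus led to write $\nu+1$ before it erases $\nu$.

### 5.1 The code

In a circuit of two-input XOR gates, a *wire* is an input or the output of a gate. Each gate defines a *triple* of distinct wires whose values sum to zero modulo two. A *stopping set* is a set of wires that meets no triple in exactly one wire. Put $\alpha=2^{-20}$.

**Lemma 5.1 (Circuits without small stopping sets).** For every power of two $k\ge2$, there is an XOR circuit $\mathcal E_k$ with inputs $\xi_1,\dots,\xi_k$ and $O(k)$ gates in which every nonempty stopping set has more than $\alpha k$ wires.

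The proof is in Appendix B.

### 5.2 The construction

The game is first described as a weighted graph, called the *diagram*, in which Min may have many actions. The final game will have at most $C_0k$ states, for an absolute constant $C_0\ge100$ independent of the weights. Fix any $N\ge C_0k$ and set
$$U=4\kappa N^2,\quad S=2\kappa N^2U,\quad H=2NS,\quad\Lambda=10NH,\quad Z=6k\Lambda\,2^{k+2},\quad h=Z^7.\tag{2}$$

**Registers.** Register $j\in\{0,1\}$ has three kinds of Max states, each with two actions.

- There is a *cell* $(\xi,t)$ for every wire $\xi$ and bit $t$. Its actions are *off* and *on*. The cells $(\xi_i,t)$ are the *input cells*.
- The cell $(\xi,t)$ owns one *clause* for every triple $\{\xi,\xi',\xi''\}$ and every pair of bits with $t\oplus t'\oplus t''=1$. The two actions of this clause point to $(\xi',t')$ and $(\xi'',t'')$.
- The *ring* is a cyclic sequence of $k$ *digit states* and $k$ *overflow states*, each with actions *low* and *high*. One ring state is the *root* $r_j$.

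The low and high actions of digit state $i$ *claim* the cells $(\xi_i,0)$ and $(\xi_i,1)$, and have *scores* $0$ and $2^i$. The low action of overflow state $i$ claims nothing and has score $0$. Its high action claims both $(\xi_i,0)$ and $(\xi_i,1)$ and has score $2^{k+1}$. Add $j$ to both scores at $r_j$.

The *reading* of a register is the total score of its selected ring actions. The two readings have different parities. A ring action has bonus $6k\Lambda$ times its score, and all other bonuses in the diagram are zero.

Every action $a$ above leads to its own Min state $g_a$. It has weight $1$ if it is an on action and weight $0$ otherwise. These actions and the following edges are the *inner edges* of the register.

| Action $a$ | Inner edges from $g_a$ lead to | Weight |
|---|---|---|
| off | the root $r_j$ | $-N$ |
| on | every clause owned by the cell | $0$ |
| clause action | the cell it points to | $0$ |
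| ring action | the next ring state and every claimed cell | $0$ |

Give the Max actions of the register distinct ranks $\operatorname{rk}(a)\in\{1,\dots,N\}$, in the order: off actions, clause actions, low actions, high actions, on actions. Each $g_a$ also has two *outer edges*:
$$g_a\to r_{1-j}\ \text{ of weight }4H,\qquad g_a\to s(a)\ \text{ of weight }2H+U\operatorname{rk}(a).\tag{3}$$
The *signal* $s(a)$ is defined next.

**Targets and signals.** An integer $\nu=j+\sum_{i=1}^k2^i\nu_i$ with bits $j,\nu_1,\dots,\nu_k$ is stored in register $j$. A cell $(\xi,t)$ of this register is *true for $\nu$* if $\xi$ has value $t$ on input $(\nu_1,\dots,\nu_k)$, and *false* otherwise. By parity, each clause of a true cell has exactly one action pointing to a true cell.

The *target* $\pi_\nu$ selects the following actions in register $j$:

- exactly the true cells are on;
- each clause points to its first cell if that cell is true, and to its second otherwise;
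- the digit states claim true cells, and all overflow states are low.

For $0\le\mu\le2^{k+1}-2$ of parity $1-j$, a Boolean circuit of size $O(k)$ computes from $\mu_1,\dots,\mu_k$ which actions belong to $\pi_{\mu+1}$. It increments, applies $\mathcal E_k$, and uses constantly many further gates per action. Carrying each value together with its negation gives a circuit of $O(k)$ two-input AND and OR gates over the $2k$ literals "$\mu_i=t$".

Identify the literal "$\mu_i=t$" with the input cell $(\xi_i,t)$ of register $1-j$. Make each AND gate a Min state and each OR gate a Max state, with weight-zero edges to its inputs. For each action $a$ of register $j$ that is not an off action, let $s(a)$ be the output indicating $a\in\pi_{\mu+1}$.

For every off action of register $j$, let $s(a)=z_j$. This is a new Max state with edges
$$z_j\to r_{1-j}\ \text{ of weight }0,\qquad z_j\to r_j\ \text{ of weight }-3H.$$
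This completes the diagram. It has $O(k)$ edges, with integer weights of magnitude at most $4H$.

**The game.** Make the following changes, and let each edge have reward $w+b/h$.

1. Replace each Min state with more than two edges by a chain of two-action Min states joined by zero-reward edges. For a ring action, the first state of the chain keeps the edge to the next ring state.
2. Subdivide every Max edge by a Min *return gate*. Entering the gate pays zero, and its forward edge inherits the weight and bonus. Its other edge returns to the Max state with reward $Z/h$.
3. Add a disjoint copy of the $k$-level counter of Section 4, with $q=1$, $\eta=1/2$, and all rewards divided by $Z$.
4. Add isolated zero-reward loops until there are $N$ states.

Each ring now has $6k$ edges, so its mean bonus is $\Lambda$ times its reading. The return gates and the extra counter serve only to keep Dantzig steps away from the registers.

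The initial strategy $\sigma_0$ uses $\pi_0$, $\pi_1$, and the initial strategy of the counter. Its other choices are arbitrary.

### 5.3 Values as shortest-path distances

Paths *under* a strategy $\tau$ use only the Max actions selected by $\tau$. A cell is *grounded* if a path of inner edges leads from it to a cell that is off, possibly itself. This does not depend on the ring actions. The strategy is *sound* if no claimed cell is grounded. The strategy $\sigma_0$ is sound, since inner paths from its claimed cells meet only true cells.

Let $\mu(\tau)$ be the smaller reading. Call the register with this reading *lower* and the other one *upper*. Under any strategy, every state of the diagram can reach both roots, by (3).

For sound $\tau$, let $D_\tau(x)$ be the least weight of a path from $x$ to the lower root. It is well defined by part (a) below. For a Max action $a$ at $u$, with successor $f(a)$ taken in the diagram, put
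$$A_\tau(a)=w(a)+D_\tau(f(a))-D_\tau(u)\in\mathbb Z.$$

**Lemma 5.2 (Values of sound strategies).** Let $\tau$ be sound. The following hold for all states $x$ and Max actions $a$ of the diagram.

(a) Every simple cycle under $\tau$ other than the two rings has weight at least $1$, and $D_\tau\ge0$ at both roots.

(b) $|W^\tau(x)-\Lambda\mu(\tau)-D_\tau(x)|\le1/8$, and $|D_\tau(x)|\le4HN$.

(c) If $W^\theta\ge W^\tau$, then $\theta$ is sound and $\mu(\theta)\ge\mu(\tau)$.

(d) If $A_\tau(a)\ge1$, then $\Delta_\tau(a)\ge A_\tau(a)-1/2$. If $A_\tau(a)\le-1$, then $\Delta_\tau(a)<0$.

(e) $G_\tau(a)\le2Z/h$.

*Proof.* (a) Every negative edge ends at a root. A cycle avoiding the roots must use an outer edge or an on action, so its weight is at least $1$.

Now take a path from a root to a root with no root in its interior. If it has only inner edges, soundness makes it a traversal of a ring. Otherwise its first outer edge has weight at least $2H$ and, by soundness, does not belong to an off action. Only its last edge can be negative. If that edge has weight $-3H$, it follows the outer edge of an off action, which contributes another $2H$. In every case the path has weight at least $H$. Splitting paths and cycles at the roots proves (a).

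For the remaining parts, first delete the return edges added in change 2. Under any strategy, sound or not, Min can move to a ring and stay on it. By Lemma 2.4, all values are then at most
$$4HN+\Lambda(k+1)2^{k+1}+1\le Z/2.$$
At the return gate $g$ of a selected action, returning would yield $Z/h+\gamma^2W(g)\ge W(g)$. The return gate of an unselected action is unreachable from other states. Restoring the return edges therefore changes no value at a state of the diagram, and no local gain. Parts (b)–(d) may be proved without those edges.

(b) Shortest paths can be taken simple, so $|D_\tau|\le4HN$. A play of Min's stationary best response is a simple path followed by a simple cycle. By (a) and Lemma 2.4, the cycle is a ring. It is the lower ring because $\Lambda>8HN+1$. Minimizing the weight of the path gives the formula.

(c) If $\theta$ is not sound, there is a simple inner cycle from a root through a claimed cell and an off cell back to that root. It has one edge of weight $-N$ and fewer than $N$ on actions. The root then has value at most $-Z^3$, contradicting (b) for $\tau$. So $\theta$ is sound, and (b) gives $\mu(\theta)\ge\mu(\tau)$.

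(d) Without return edges, the advantage of $a$ is
$$\gamma\bigl(w(a)+b(a)/h+\gamma W^\tau(f(a))\bigr)-W^\tau(u).$$
By (b), it is within $1/2$ of $A_\tau(a)$. Apply Lemma 2.2.

(e) In the actual game, the return edge gives $G_\tau(a)\le\gamma Z/h-(1-\gamma^2)W^\tau(u)$. Since $|W^\tau(u)|\le Z/2$, this is at most $2Z/h$. ∎

Part (b) has two consequences for a switch between sound strategies. If it preserves $\mu$, its local gain is within $1/4$ of the change in $D$. If it raises $\mu$, its local gain is at least $2HN-1>S$.

### 5.4 Reading and writing a register

Let $e_\nu(\tau)$ count the cells of register $\nu\bmod2$ that are false for $\nu$ but on. These are the erasures. Say that this register *matches $\nu$* if every Max action reachable from its root along inner edges belongs to $\pi_\nu$. A register that matches $\nu$ has reading $\nu$.

**Lemma 5.3 (Reading despite erasures).** If $e_\nu(\tau)\le\alpha k$, then every cell that is false for $\nu$ is grounded. If $\tau$ is also sound, the register matches $\nu$.

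*Proof.* Let $Y$ be the set of wires whose false cell is not grounded. Such cells are on, so $|Y|\le\alpha k$.

Take $\xi\in Y$ and a triple $\{\xi,\xi',\xi''\}$. The three false bits have odd parity, so the false cell of $\xi$ owns a clause whose actions point to the false cells of $\xi'$ and $\xi''$. The cell chosen by this clause is not grounded. Hence $Y$ contains a second wire of the triple. Thus $Y$ is a stopping set, and it is empty by Lemma 5.1.

If $\tau$ is sound, every cell reachable from the root along inner edges is ungrounded, and therefore true and on. So the ring claims only true cells. Each reachable clause is owned by a true cell and selects its unique action pointing to a true cell. All these actions belong to $\pi_\nu$. ∎

Call a sound strategy $\tau$ *settled* if $A_\tau(a)\le S$ for all Max actions of the diagram. A settled strategy satisfies
$$D_\tau(z_j)\ge-S,\qquad D_\tau(x)\ge-N\quad\text{for }x\notin\{z_0,z_1\}.\tag{4}$$
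The first bound follows from the edge $z_j\to r_{1-j}$. For the second, consider the first negative edge, if any, on a shortest path from $x$. If it has weight $-N$, it ends at a root, where $D_\tau\ge0$. Otherwise it starts at some $z_j$, which the path entered by an outer edge, and the total weight is at least $2H-S$.

**Lemma 5.4 (Writing the successor).** Let $\tau$ be settled, with $\mu=\mu(\tau)\le2^{k+1}-2$. Suppose that all input cells of the lower register that are false for $\mu$ are grounded.

(a) If the upper register matches $\mu+1$, then each of its cells that is false for $\mu+1$ is off, and turning it on has negative local gain.

(b) Otherwise some switch has local gain at least $U-2N-1$.

*Proof.* Write $D=D_\tau$, and let $j$ be the upper register.

*The signals.* A grounded cell of the lower register has $D\le0$, by a simple inner path to the root. The true input cells of that register are claimed, hence ungrounded. A path from one of them to the root uses nonnegative inner edges until it takes an outer edge, so these cells have $D\ge2H-S$ by (4).

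Now proceed through the signal circuit. A false gate has $D\le0$. A true AND gate takes the smaller value of its true inputs. A true OR gate loses at most $S$ against a true input, since $\tau$ is settled. Thus every action $a$ of register $j$ other than an off action satisfies
$$\begin{aligned}-N\le D(s(a))&\le0&&\text{if }a\notin\pi_{\mu+1},\\ D(s(a))&\ge2H-(N+1)S&&\text{if }a\in\pi_{\mu+1}.\end{aligned}\tag{5}$$

*Part (a).* By soundness and matching, a path from $r_j$ to the lower root uses nonnegative inner edges until it takes an outer edge of a target action that is not an off action. By (3) and (5),
$$D(r_j)\ge4H-(N+1)S,\qquad\text{and so}\qquad D(z_j)\ge H-(N+2)S.$$
For the two actions of a false cell, it follows that
$$D(g_{\rm off})\ge3H-(N+2)S,\qquad1+D(g_{\rm on})\le1+2H+UN.$$
The first bound exceeds the second by more than $S$. Since $\tau$ is settled, the cell is off. Its on action then has $A_\tau\le-1$, and Lemma 5.2(d) applies.

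*Part (b): choosing the switch.* Some action outside $\pi_{\mu+1}$ is reachable from $r_j$ along inner edges, and by soundness it is not an off action. Hence $D(r_j)\le N+2H+UN$, which gives $D(r_j)-3H<-S$. By (4), $z_j$ must select the lower root, so $D(z_j)=0$.

Call an action of register $j$ *marked* if it is an off action or lies outside $\pi_{\mu+1}$. Every marked action now satisfies $-N\le D(s(a))\le0$. Let $a$ be the selected marked action of least rank, and let $u$ be its state.

The action $a$ is not an on action. If it were, the rank order would force all cells to be on and all clause and ring actions to be targets. Only true cells would then be reachable from $r_j$ along inner edges, and the register would match $\mu+1$.

Let $a'$ be the other action at $u$, and put $\tau'=\tau^{a'}$. Then $\tau'$ is sound and $\mu(\tau')=\mu$, by the following cases.

- If $a$ is an off action, the switch grounds no new cell and changes no reading.
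- In all other cases every cell of the register is on, so none is grounded. Leaving a clause action or a low action does not decrease the reading.
- If $a$ is a high action, no low action outside the target is selected. All high actions of $\pi_{\mu+1}$ are therefore selected both before and after the switch, and the reading remains at least $\mu+1$.

*Part (b): the gain.* Before the switch, $D(u)\le2H+U\operatorname{rk}(a)$. Every marked action selected by $\tau'$ has rank greater than $\operatorname{rk}(a)$. This includes $a'$, which can be marked only when it is an on action.

Take a simple shortest path from $u$ under $\tau'$. Its initial inner edges have total weight at least $-N$, because at most one negative edge enters $r_j$. It then takes an outer edge of an action selected by $\tau'$. The remainder avoids $u$ and is therefore a path under $\tau$.

If that outer edge leads to the signal of a marked action, it and the remainder weigh at least $2H+U(\operatorname{rk}(a)+1)-N$. Otherwise they weigh at least $4H-(N+1)S$, which is larger. Hence $D_{\tau'}(u)-D(u)\ge U-2N$, and Lemma 5.2(b) completes the proof. ∎

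### 5.5 When an erasure can be greedy

**Lemma 5.5 (Writing precedes erasing).** Let $1\le\nu\le2^{k+1}-2$. Let $a$ be $\kappa$-greedy at $\tau$, and suppose that $\theta=\tau^a$ is sound, with $\mu(\theta)\ge\nu-1$ and $e_\nu(\theta)\le\alpha k$.

(a) The action $a$ does not belong to the extra counter.

(b) If $a$ turns on a cell of register $\nu\bmod2$ that is false for $\nu$, then $e_{\nu+1}(\theta)=0$.

*Proof.* By Lemma 5.3, register $\nu\bmod2$ reads $\nu$ under $\theta$. Thus $\mu(\theta)\in\{\nu-1,\nu\}$.

(a) Suppose $a$ belongs to the counter. Then $\tau$ agrees with $\theta$ on the diagram. Counter values lie in $[0,2^{k+2}/Z]$, so (1) and (2) make every local gain at $\tau$ smaller than $1/2$. By Lemma 5.2(d), $A_\tau\le0$ everywhere. In particular, $\tau$ is settled.

If a cell $p$ of the lower register is off, then $D_\tau(p)\le-N$. Its on action has weight $1$, so (4) gives that action $A_\tau\ge1$, a contradiction. Otherwise no cell of the lower register is grounded. Switching one of its overflow states to high then preserves soundness and raises $\mu$, again a contradiction.

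(b) Let $p$ be the cell turned on. By Lemma 5.3, all cells false for $\nu$ are grounded under both $\tau$ and $\theta$. Since $\theta$ is sound, no inner path under $\theta$ leads from the root to $p$. So $\tau$ is sound as well, and it has the same readings.

*The strategy $\tau$ is settled.* Under $\theta$, an inner path of weight at most $N$ leads from $p$ to another cell $p'$ that is off. The Min states of the off actions at $p$ and $p'$ have the same three successors, and the weights of corresponding edges differ by at most $UN$. A simple shortest path from $p$ under $\tau$ can therefore be rerouted through $p'$, giving
$$D_\theta(p)\le D_\tau(p)+N+UN.$$
Thus $\Delta_\tau(a)\le2UN$. By (1), every local gain at $\tau$ is at most $2\kappa N^2U=S$. Lemma 5.2(d) and integrality show that $\tau$ is settled.

*The case $\mu(\tau)=\nu-1$ is impossible.* In this case $p$ belongs to the upper register. Suppose an input cell $(\xi_i,t)$ of the lower register is false for $\nu-1$ and ungrounded. The cell $(\xi_i,1-t)$ is claimed, so it too is ungrounded. Switching overflow state $i$ to high preserves soundness and raises $\mu$, with local gain greater than $S$. This is a contradiction, so the hypothesis of Lemma 5.4 holds.

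The upper register matches $\nu$ by Lemma 5.3. Lemma 5.4(a) now gives $\Delta_\tau(a)<0$, contrary to (1).

*The case $\mu(\tau)=\nu$.* Now $p$ belongs to the lower register. It is grounded under $\theta$, so $D_\theta(p)\le0$, whereas $D_\tau(p)\ge-N$ by (4). Hence $\Delta_\tau(a)\le N+1$. By (1), every local gain at $\tau$ is at most
$$\kappa N(N+1)<U-2N-1.$$
Lemma 5.4 applies, and its part (b) is excluded. Its part (a) gives $e_{\nu+1}(\theta)=e_{\nu+1}(\tau)=0$. ∎

### 5.6 Proofs of Theorem 3.1 and Corollary 3.3

*Proof of Theorem 3.1.* Put $d=\lfloor\alpha k/3\rfloor$, with $k$ large enough that $d\ge1$. Say that $\sigma$ is *at stage $\nu$* if
$$\sigma\text{ is sound},\qquad\mu(\sigma)\ge\nu-1,\qquad e_\nu(\sigma)\le2d.$$
The initial strategy is at stage $1$.

Let $\sigma$ be at stage $\nu\le2^k$. By Lemma 5.2(c), every $\theta$ within distance $d$ of $\sigma$ with $W^\theta\ge W^\sigma$ satisfies
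$$\theta\text{ is sound},\qquad\mu(\theta)\ge\nu-1,\qquad e_\nu(\theta)\le3d\le\alpha k.\tag{6}$$
Lemma 5.3 then gives $\mu(\theta)\le\nu$.

On the other hand, turning on all cells and making all ring actions high gives a sound strategy with $\mu\ge k2^{k+1}$. By Lemma 5.2(c), every optimal strategy has $\mu\ge k2^{k+1}$ as well. So no optimal strategy lies within distance $d$ of $\sigma$. By Lemma 2.3, every permitted lookahead step from $\sigma$ is a $(d,\kappa)$-step.

*A $(d,\kappa)$-step $\sigma\to\sigma'$.* Both $\sigma'$ and all witnesses satisfy (6). By Lemma 5.5(a), the step leaves the extra counter unchanged. If it turns on no cell of register $\nu\bmod2$ that is false for $\nu$, then $\sigma'$ is still at stage $\nu$.

Otherwise Lemma 5.5(b) gives a witness $\theta$ with $e_{\nu+1}(\theta)=0$. Since $\sigma'$ is within distance $2d$ of $\theta$, it has $e_{\nu+1}(\sigma')\le2d$. By Lemma 5.3, its registers read $\nu$ and $\nu+1$. Thus $\sigma'$ is at stage $\nu+1$.

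*A Dantzig step.* Suppose the extra counter has position below $2^k-1$. By Lemma 4.1(b), it offers an advantage of at least $\frac34\,2^{-k}/Z>2Z/h$. By Lemma 5.2(e), Dantzig's rule acts in the counter. The stage is preserved, and the position rises by at most one.

By induction, after $T\le2^k-1$ steps the counter has position at most $T$, and the strategy is at some stage $\nu\le T+1$. It is therefore not optimal. Every $(d,\kappa)$-run needs at least $2^k$ steps.

Given a large $N$, choose the largest power of two $k$ with $C_0k\le N$, and put $\varepsilon=\alpha/(6C_0)$. Then $\lfloor\varepsilon N\rfloor\le d$ and $\varepsilon N\le k$. By (2), all numbers have $O(N+\log\kappa)$ bits. Finally, an increasing affine map sends the rewards into $[0,1]$. It multiplies all advantages and value differences by one positive factor, so it does not change the set of runs. ∎

*Proof of Corollary 3.3.* Work with the rewards before normalization. Let $N'$ count the states outside the extra counter and the isolated loops. From each auxiliary state among them, play reaches a state of the diagram after at most one edge of nonzero weight. By Lemma 5.2(b), under a sound strategy all $N'$ values are therefore within $4HN+4H+1\le\Lambda/2$ of $\Lambda\mu$.

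Let $\mu^*\ge k2^{k+1}$ be the lower reading of an optimal strategy. The extra counter contributes less than $1$ to the total gap, so the initial gap is at most $N'\Lambda(\mu^*+2)$. During the first $2^k-1$ steps $\mu\le2^k$, so the gap remains at least $N'\Lambda(\mu^*-2^k-1)$. The ratio is at least $1-1/k$, and $k=\Theta(N)$. For $\kappa=1$, (2) gives $h=2^{O(k)}$, so $2^k=h^{\Omega(1)}$. ∎

## 6 Conclusion

Searching a constant fraction of the states ahead does not prevent exponential behavior of strategy iteration, however the search is combined with Dantzig's rule and however ties are resolved. At each fixed depth, the same holds on games that can be solved in strongly polynomial time.

Two questions remain. First, with $n$ binary Max decisions, for which $\delta<1/2$ can a common exponential bound hold up to depth $\delta n$? Second, can Howard's simultaneous updates be added to the permitted steps? They are not covered here, because they can make many erasures of small gain at once.

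## Appendix A. Proof of the discount approximation

*Proof of Lemma 2.4.* Since $1-\gamma^i\le i/h$, the discounted reward along at most $N$ edges differs from their weight by at most $N(NZ+Z)/h\le2Z^{-4}$. In particular, $P$ contributes at most $Z^2+1$ in magnitude.

If $|w(C)|\ge1/Z$, one traversal of $C$ has discounted reward of the same sign as $w(C)$ and magnitude at least $1/(2Z)$. In the payoff it is multiplied by $\gamma^{|P|}/(1-\gamma^{|C|})\ge h/(2N)\ge Z^6/2$. The first two claims follow from $Z^5/4-Z^2-1\ge Z^3$.

If all weights on $C$ vanish and its bonuses are $b_0,\dots,b_{|C|-1}$, the repeated cycle contributes
$$\gamma^{|P|}\,\frac{\sum_i\gamma^ib_i}{\sum_i\gamma^i}.$$
This lies between $\gamma^{2N}$ and $\gamma^{-N}$ times $b(C)/|C|$, and so within $2NZ/h\le2Z^{-5}$ of it. The total error is at most $4Z^{-4}\le Z^{-3}$. ∎

## Appendix B. Construction of the code

*Proof of Lemma 5.1.* The circuit is assembled from layers given by bipartite expanders.

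*Expanders.* For even $m$, let each of $m$ left vertices choose eight neighbors independently and uniformly among $m/2$ right vertices. If a set of $s$ left vertices has fewer than $6s$ neighbors, at least $2s$ of its $8s$ choices repeat an earlier choice. Each repetition has conditional probability at most $16s/m$. For $1\le s\le\alpha m$, the probability that some such set exists is at most
$$\left(\frac{em}{s}\right)^s2^{8s}\left(\frac{16s}{m}\right)^{2s}\le(2^{16}e\alpha)^s<4^{-s}.$$
These bounds sum to less than one, so some outcome has no such set.

Add an edge from left vertex $i$ to right vertex $\lceil i/2\rceil$, and merge parallel edges. Left degrees are now at most nine, and right degrees are at least two. For every set of $s\le\alpha m$ left vertices, at least $2\cdot6s-9s=3s$ right vertices have exactly one neighbor in the set.

*Layers.* Given $m$ wires as left vertices, compute for each right vertex the sum of its neighbors by a chain of new XOR gates. This uses at most $9m$ gates.

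A stopping set $Y$ that contains exactly one summand also contains the sum. Indeed, at a gate whose new summand is outside $Y$, the old and new partial sums are both in $Y$ or both outside it. So the partial sums are outside $Y$ before the exceptional summand is added, and in $Y$ from then on. Consequently, a stopping set containing $s\le\alpha m$ of the given wires contains at least $3s$ of the $m/2$ sums.

*Recursion.* The circuit $\mathcal E_k$ will have $4k$ designated wires, such that a stopping set containing an input contains more than $\alpha k$ designated wires. For $k=2$, designate the two inputs and six gates that each compute their sum.

For $k\ge4$, apply a layer to the $k$ inputs and feed its $k/2$ sums to $\mathcal E_{k/2}$. Apply a second layer to the $2k$ designated wires of $\mathcal E_{k/2}$. Designate the $k$ inputs, these $2k$ wires, and the $k$ final sums. The two layers have at most $27k$ gates, so the total size is $O(k)$.

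Suppose a stopping set $Y$ contains an input but at most $\alpha k$ designated wires. By the first layer, $Y$ contains an input of $\mathcal E_{k/2}$. Its restriction to that circuit is a stopping set, so it contains $s$ of the designated wires there, with $\alpha k/2<s\le\alpha k$. By the second layer, $Y$ contains at least $3s>\alpha k$ final sums, a contradiction.

Finally, the first wire of a nonempty stopping set in topological order is an input. Otherwise the triple of its gate would meet the set exactly once. ∎
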